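# Efficient and Sample-Optimal Compressive Phase Retrieval from a Window of Gaussian Speckle

Claude

*Autonomous unpublished manuscript*

**Abstract.** For compressive phase retrieval with i.i.d. Gaussian measurements, no efficient initialization is known at the optimal sample size. The known methods need roughly $s^2$ samples for $s$-sparse signals, and a warm start for general generative priors. Gaussian measurements arise physically as samples of a speckle field, and they are independent when there is one pixel per speckle grain. We show that the bottleneck disappears when the same field is sampled three times more finely along each axis. A window of $O(s\log(en/s))$ pixels then suffices for a polynomial-time algorithm. For an $L$-Lipschitz generative model with $k$-dimensional inputs, roughly $O(k\log L)$ pixels and a constant number of projections suffice. The noise may be a constant fraction of the signal norm for real measurements on a planar window and for complex measurements on a three-dimensional window. For complex measurements on a planar window, it may be inverse polylogarithmic. The main step uses no prior: we recover the phase of a band-limited Gaussian field from its noisy magnitude in a finite window.

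## 1 Introduction

We study the recovery of a structured signal $\mathbf x\in\mathbb F^n$, where $\mathbb F\in\{\mathbb R,\mathbb C\}$, from measurements
$$y_i=|\mathbf a_i^T\mathbf x|+\eta_i,\qquad i=1,\dots,m,$$
with standard Gaussian vectors $\mathbf a_i$ and $m\ll n$.

Liu, Ghosh and Scarlett [1] treated independent real $\mathbf a_i$ and noise with $\|\boldsymbol\eta\|_\infty\le c\|\mathbf x\|_2$. They proved that a global maximizer of a spectral objective is an accurate initial vector once $m$ has order $s\log n$ for a sparse prior, or roughly $k\log L$ for a generative prior. They left open whether such a vector can be found efficiently, and they also asked about complex measurements.

For independent measurements, there is evidence that no efficient method exists [2, 3]. However, independence reflects a particular choice of detector. In optics, a Gaussian matrix is realized by sending the signal through a scattering medium and recording the resulting speckle [4, 5]. The rows are independent when the pixels are one speckle grain apart. We show that a constant factor more pixels, covering a comparable area of the same field, make the problem tractable for every prior that admits a projection.

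### 1.1 Related Work

**Compressive phase retrieval:** Efficient methods for general sparse signals and i.i.d. Gaussian measurements use $O(s^2\log n)$ samples [6, 7]. For generative priors, the guarantees assume random network weights [8], or exact projections together with a starting point correlated with the signal [9, 10].

Optimal scaling is known for specially built matrices. In particular, [11, 12] multiply a compressive sensing matrix by a matrix for which phase retrieval is already known to be tractable, and decode in two stages. We also use two stages, but our first stage receives only a piece of an ordinary diffraction pattern.

**Fourier phase retrieval:** In dimension at least two, a complete oversampled pattern determines a generic finite image up to trivial ambiguities, because its $z$-transform is irreducible [13]. The idea of separating the complex zeros of the intensity into two sheets is due to [14, 15], for noiseless data. Stability is delicate, and the problem is ill-conditioned in general [16]. Efficient guarantees have relied on extra structure, such as interferometric measurements [17] or several random masks [18]. One-dimensional sign retrieval is studied in [19, 20]. We know of no earlier guarantee for a finite window of one complex pattern at a noise level independent of the window size.

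**Synchronization:** Abbe et al. [21] show that independent noisy relative signs on a grid can be synchronized in dimension two, whereas relative phases require dimension three. Our results follow this pattern, although our local estimates must first be constructed and have long-range dependence. We also borrow the minimum-weight decoding argument of [22], residue correction and least-squares unwrapping [23], and estimation by a single projection [24].

### 1.2 Contributions

- We give a polynomial-time initialization method with optimal sample complexity for oversampled Gaussian measurements. It covers sparse and generative priors, in both the real and the complex case, and needs no warm start (Theorem 1).
- We recover the phase of a speckle field in a window without any prior. For real planar fields and complex three-dimensional fields, the admissible noise does not shrink as the window grows (Theorem 2).
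- We prove a local substitute for irreducibility: a quantitatively nonsingular zero set of a band-limited function is connected within a bounded region (Lemma 4). This makes the separation of zeros a local operation.

### 1.3 Notation

We write $\bar{\mathbf x}=\mathbf x/\|\mathbf x\|_2$. For a subset $T$ of the unit sphere, its Gaussian width is $\mathrm w(T)=\mathbb E\sup_{\mathbf v\in T}|\langle\mathbf g,\mathbf v\rangle|$, where $\mathbf g$ is standard Gaussian. Points of $\mathbb Z^d$ are called *sites*, and points of $\Lambda=\frac13\mathbb Z^d$ are called *samples*. The polydisc of radius $R$ about $0\in\mathbb C^d$ is $\mathbb D(R)$. We set
$$h(z)=\pi\sum_{j=1}^d|\operatorname{Im}z_j|,\qquad f^*(z)=\overline{f(\bar z)}.$$
The letters $C,c$ denote positive absolute constants that can change between occurrences.

## 2 Efficient Initialization with Sparse and Generative Priors

A *speckle field* is a centered Gaussian field $f$ on $\mathbb R^d$, real or circularly symmetric complex, with covariance
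$$\mathbb E f(u)\overline{f(u')}=\frac1{(2\pi)^d}\int_{[-\pi,\pi]^d}e^{i\xi\cdot(u-u')}\,d\xi .$$
In the complex planar case, this is the standard model for the far field of a diffuse square aperture [5]. A third coordinate can model a scan of the wavelength.

Let the entries of $\mathbf a(u)\in\mathbb F^n$ be independent speckle fields. We observe $\mathbf a(u)$ and
$$y(u)=|\mathbf a(u)^T\mathbf x|+\eta(u),\qquad u\in\Lambda_N:=\Lambda\cap[-4N,4N]^d,\tag{1}$$
so that $m=(24N+1)^d$. Every $\mathbf a(u)$ is standard Gaussian, and the vectors at integer points are i.i.d. Hence (1) is the model of [1] with the intermediate pixels retained.

We consider three cases, each with a noise parameter $\Gamma$.

| Case | $\mathbb F$ | $d$ | $\Gamma$ | Noise |
|---|---|---|---|---|
| R2 | $\mathbb R$ | 2 | $1$ | may depend on the field |
| C3 | $\mathbb C$ | 3 | $1$ | fixed, or independent of the field |
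| C2 | $\mathbb C$ | 2 | $\log m$ | fixed, or independent of the field |

**Theorem 1.** *There is an absolute constant $C$ such that the following holds in each case. Let $\varepsilon\in(0,\frac12)$, let $T$ be a closed subset of the unit sphere, and fix $\mathbf x\neq0$ with $\bar{\mathbf x}\in T$. Suppose that*
$$m\ge\varepsilon^{-C}\,\mathrm w(T)^2,\qquad\|\boldsymbol\eta\|_\infty\le(\varepsilon/\Gamma)^C\|\mathbf x\|_2 .$$
*Then an algorithm using $\mathrm{poly}(m,n,1/\varepsilon)$ arithmetic operations and $O(\varepsilon^{-2})$ Euclidean projections onto $T$ returns $\mathbf x^{(0)}$ such that, with probability at least $1-\varepsilon$,*
$$\min_{\gamma\in\mathbb F,\,|\gamma|=1}\|\mathbf x^{(0)}-\gamma\mathbf x\|_2\le\varepsilon\|\mathbf x\|_2 .$$

The proof is in Appendix B. For fixed $\varepsilon$, the theorem applies to the two priors of [1] as follows.

**Sparse priors:** For $s$-sparse unit vectors, $\mathrm w(T)^2=O(s\log(en/s))$, and projection is hard thresholding followed by normalization. The whole algorithm therefore runs in polynomial time with $m=O(s\log(en/s))$. No condition is placed on the support or the nonzero entries.

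**Generative priors:** Let $T$ be the closed range of a normalized $\tilde L$-Lipschitz model whose inputs lie in a $k$-dimensional ball of radius $r$. Dudley's inequality [25] gives $\mathrm w(T)^2=O(k\log(2+\tilde Lr))$. This many samples and $O(1)$ projections suffice. The projections are assumed exact, as in [9, 10].

These scalings are optimal. Under independent uniform noise of constant size, each measurement carries $O(1)$ nats about a unit signal. Fano's inequality then forces $m$ to be at least a constant times the logarithm of the packing number of $T$.

## 3 Phase Recovery in a Window without a Prior

Let $Q=\{-N,\dots,N\}^d$. Theorem 1 rests on the following result, which is proved in Appendices C and D.

**Theorem 2.** *There is an absolute constant $C$ such that the following holds in each case. Let $f$ be a speckle field, and let $y=\lambda|f|+\eta$ on $\Lambda_N$ for a fixed unknown $\lambda\in[\frac14,4]$. Suppose that $\varepsilon\in(0,\frac12)$, $N\ge(\Gamma/\varepsilon)^C$ and $\|\eta\|_\infty\le(\varepsilon/\Gamma)^C$. Then $\mathrm{poly}(m,1/\varepsilon)$ operations suffice to compute $\hat f$ such that, with probability at least $1-\varepsilon$,*
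$$\min_{\gamma\in\mathbb F,\,|\gamma|=1}\ \min_{g\in\{f,\bar f\}}\ \frac1{|Q|}\sum_{t\in Q}|\hat f(t)-\gamma\lambda g(t)|^2\le\varepsilon^2 .$$
*In the complex cases, the number of operations is $(\Gamma/\varepsilon)^{O(1)}m\log m$.*

A complex speckle field is the Fourier transform of a white-noise object supported on a cube. Theorem 2 is thus a guarantee for classical Fourier phase retrieval, with no mask and no reference beam. The method is summarized below.

> **Algorithm 1 (complex cases).**
> 1. Near each site, extend $y^2$ to an approximation of $ff^*$ on a complex polydisc.
> 2. Split its zeros into two conjugate families by connectivity. Discard the site if the split cannot be certified.
> 3. Match the families between neighboring sites, and convert the zeros into phase increments.
> 4. Round the circulations of these increments to multiples of $2\pi$, and extend them across the discarded regions.
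> 5. Integrate the increments by least squares, subject to these circulations.

**Remark 1.** In the complex cases, Theorem 2 fails if the noise can depend on $f$. Shift the spectrum of $f$ by $2\pi/(2N+1)$ along one axis, delete the part that leaves the cube, and fill the vacated strip independently. The result is another speckle field. With high probability, its magnitudes are within $O(\sqrt{(\log N)/N})$ of those of $f$ throughout the window, yet it is nearly orthogonal on $Q$ to both $f$ and $\bar f$. The proof must therefore use cancellation between local errors.

## 4 Conclusion and Future Work

Sampling a Gaussian field below its grain size permits efficient compressive phase retrieval with an optimal number of measurements, for any prior with a projection. We have not resolved the problem for independent measurements. Our constants are large, and the success probability is $1-\varepsilon$ rather than $1-e^{-\Omega(m)}$. It remains open to remove the logarithm in case C2, to handle other apertures and Poisson noise, and to obtain a practical implementation.

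# Supplementary Material

## A General Auxiliary Results

A speckle field is almost surely the Fourier transform of a distribution supported in $[-\pi,\pi]^d$, so it extends to an entire function. The function $F=ff^*$ equals $|f|^2$ on $\mathbb R^d$ and has spectrum in $[-2\pi,2\pi]^d$.

**Lemma 1 (Interpolation).** *For $a\in\{1,2\}$ and $R\ge1$, there is a kernel $K_a=K_a^*$ such that*
$$g(z)=\sum_{u\in\Lambda}g(u)K_a(z-u)$$
*whenever $g$ has spectrum in $[-a\pi,a\pi]^d$. For every $J$ and $\|\operatorname{Im}z\|_\infty\le4R$,*
$$|K_a(z)|\le C_J\,e^{ah(z)}(1+|\operatorname{Re}z|/R)^{-J}.$$

*Proof.* Take an even cutoff $\chi$ that equals $1$ for $|\xi|\le a\pi+\frac1{2R}$, vanishes for $|\xi|\ge a\pi+\frac1R$, and has $|\chi^{(j)}|\le C_jR^j$. Set
$$K_a(z)=\prod_j\frac1{6\pi}\int\chi(\xi)e^{i\xi z_j}\,d\xi.$$
Poisson summation gives the identity, since $a\pi+1<3\pi$. Integration by parts gives the bound. ∎

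**Lemma 2 ([26, Theorem 1]).** *Let $X_1,\dots,X_\ell$ be centered jointly Gaussian vectors. Suppose that their joint covariance is at most $q$ times its block-diagonal part in the semidefinite order. Then, for nonnegative measurable $g_i$,*
$$\mathbb E\prod_i g_i(X_i)\le\prod_i\big(\mathbb E g_i(X_i)^q\big)^{1/q}.$$

Let $\mathcal F(t,r)$ be the $\sigma$-field generated by the values $f(u)$ with $u\in\Lambda$ and $\|u-t\|_\infty\le r$.

**Lemma 3 (Decoupling).** *Let $f$ be a complex speckle field and $r\ge1$. There is an absolute constant $q$ for which the following statements hold.*

*(a) If the sites $t_i$ are $r^3$-separated and $E_i\in\mathcal F(t_i,r)$, then $\mathbb P(\bigcap_i E_i)\le\prod_i\mathbb P(E_i)^{1/q}$.*

*(b) If each $X_t$ is centered and $\mathcal F(t,r)$-measurable, then for deterministic weights $I_t$,*
$$\Big\|\sum_tI_tX_t\Big\|_{L^2}\le Cr^{3d/2}\|I\|_2\sup_t\|X_t\|_{L^2}.$$

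*Proof.* A linear functional of the samples near $t_i$ has symbol $e^{i\xi\cdot t_i}P_i(\xi)$. Here $P_i$ is a trigonometric polynomial in $\xi/3$ of degree at most $3r$ in each variable. The hypothesis of Lemma 2 therefore reads
$$\int\Big|\sum_ie^{i\xi\cdot t_i}P_i(\xi)\Big|^2d\xi\le q\sum_i\int|P_i|^2,\tag{2}$$
with integrals over $[-\pi,\pi]^d$.

The interval $[-\pi,\pi]$ is one third of a period. Videnskii's Markov inequality on an arc [27] gives $\|P'\|_\infty\le Cr^2\|P\|_\infty$ there. This implies $\|P\|_\infty\le Cr\|P\|_2$, and hence $\|P'\|_2\le C\Delta\|P\|_2$ with $\Delta=r^3$.

Divide the cube into subcubes $\Omega$ of side comparable to $1/\Delta$. On each of them, the large sieve and Sobolev inequalities give
$$\int_\Omega\Big|\sum_ic_ie^{i\xi\cdot t_i}\Big|^2\le C\Delta^{-d}\sum_i|c_i|^2,\qquad
\sup_\Omega|g|^2\le C\Delta^d\sum_{\alpha\in\{0,1\}^d}\Delta^{-2|\alpha|}\int_\Omega|\partial^\alpha g|^2 .$$
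Apply the second to $\xi'\mapsto\sum_ie^{i\xi\cdot t_i}P_i(\xi')$, integrate in $\xi$ using the first, and sum over $\Omega$. The left side of (2) is then at most $C\sum_{i,\alpha}\Delta^{-2|\alpha|}\int|\partial^\alpha P_i|^2$. This proves (2) and part (a).

For bounded $X_{t_i}$, apply Lemma 2 to $1+\delta X_{t_i}$ and compare the terms of order $\delta^2$. This gives $\mathbb E(\sum_iX_{t_i})^2\le q\sum_i\mathbb EX_{t_i}^2$, which extends to $L^2$ by approximation. Splitting $\mathbb Z^d$ into $O(r^{3d})$ separated classes proves (b). ∎

## B Proof of Theorem 1 (Efficient Initialization)

Let $\delta=c\varepsilon^2$ and $M=|Q|$. The field $f(u)=\mathbf a(u)^T\bar{\mathbf x}$ is a speckle field. Its restriction to $Q$ is $\mathbf f=\mathbf A\bar{\mathbf x}$, where $\mathbf A\in\mathbb F^{M\times n}$ has i.i.d. standard Gaussian entries.

With probability $1-\delta$, the root mean square $\hat\lambda$ of $y$ on $Q$ lies within a factor $1\pm\delta$ of $\|\mathbf x\|_2$. Divide $y$ by the power of two nearest to $\hat\lambda$. On this event at most three powers can occur, so we may apply Theorem 2 with accuracy $\delta$ to each and take a union bound. After rescaling, we obtain a vector $\hat{\mathbf f}$ within $C\delta\sqrt M$ of a unimodular multiple of $\mathbf f$ or $\bar{\mathbf f}$, where $\bar{\mathbf f}$ is the complex conjugate.

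With probability $1-\delta$, all $\mathbf v\in T$ satisfy
$$\|\mathbf A\mathbf v\|_2\le C\sqrt M,\qquad\Big|\tfrac1M\langle\mathbf A\mathbf v,\mathbf f\rangle-\langle\mathbf v,\bar{\mathbf x}\rangle\Big|\le\delta,\qquad\tfrac1M|\langle\mathbf A\mathbf v,\bar{\mathbf f}\rangle|\le\delta,\tag{3}$$
where the last bound is asserted only for $\mathbb F=\mathbb C$.

The first bound follows from Chevet's inequality and Gaussian concentration [25]. For the others, write $\mathbf A=\mathbf f\bar{\mathbf x}^*+\mathbf A'$, with $\mathbf A'$ independent of $\mathbf f$. Given $\mathbf f$, the supremum over $T$ of the contribution of $\mathbf A'$ has mean at most $\|\mathbf f\|_2\mathrm w(T)/M$. Moreover, $\|\mathbf f\|_2^2/M-1$ is $O(M^{-1/2})$ in $L^2$, and so is $\sum_tf(t)^2/M$ in the complex case. Markov's inequality now gives (3).

Let $\mathbf b$ range over $\gamma\hat{\mathbf f}$ and its conjugate, with $\gamma$ in a $\delta$-net of the unimodular scalars. Projecting $\mathbf A^*\mathbf b$ onto $T$ maximizes the score $\operatorname{Re}\langle\mathbf A\mathbf v,\mathbf b\rangle/M$. Let $\hat{\mathbf v}$ have the highest score over all $\mathbf b$.

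By (3), some $\mathbf b$ gives $\bar{\mathbf x}$ a score of at least $1-C\delta$. Also by (3), every score of a vector $\mathbf v$ is at most $|\langle\mathbf v,\bar{\mathbf x}\rangle|+C\delta$. Hence $|\langle\hat{\mathbf v},\bar{\mathbf x}\rangle|\ge1-C\delta$, and $\mathbf x^{(0)}=\hat\lambda\hat{\mathbf v}$ has the required accuracy. ∎

## C Proof of Theorem 2 (Real Case)

From now on, we absorb $\lambda$ into $f$, which only changes constants. Let $\delta$ be the reciprocal of an integer and comparable to a large power of $\varepsilon$. We may assume $\|\eta\|_\infty\le\delta^5$.

**Interpolating the magnitude.** Use Lemma 1 with $R=1$, and define
$$\hat F(z)=\sum_{u\in\Lambda_N}y(u)^2K_2(z-u),\qquad E(t)=\sum_{u\in\Lambda}\frac{1+|f(u)|}{(1+|u-t|)^{4}}.$$
The unobserved samples contribute at most $C\sum_{u\notin\Lambda_N}f(u)^2|u|^{-4}$ to $F$ on $[-N,N]^2$. This is below $\delta^5$ with probability $1-\varepsilon/2$, and we work on that event. Along any edge of $Q$ starting at $t$, we then have
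$$|\hat F-f^2|\le C\delta^5E(t),\qquad|f'|+|f''|\le CE(t).$$

Call the edge *good* if $E(t)\le\delta^{-1/8}$, if $|f|+|f'|\ge\delta^{1/4}$ along it, and if $|f|\ge\delta$ at both ends. Otherwise call it *bad*. On a good edge, $\hat F_+^{1/2}$ is within $\delta^2$ of $|f|$.

**Relative signs.** Evaluate $\hat F_+^{1/2}$ along each edge at spacing $\delta$. Using dynamic programming, attach signs so that all second differences have magnitude at most $\delta^{3/2}$. Record the relative sign of the two ends, choosing it arbitrarily if there is no such signing.

We claim that the record is correct on a good edge. The true signs give an admissible sequence $a_i$, and $|a_i|+|a_{i+1}|\ge\delta^{5/4}/3$ for every $i$. Let $b_i$ be any admissible sequence. The sequences $(a+b)/2$ and $(a-b)/2$ have disjoint supports and second differences at most $\delta^{3/2}$.

On any three consecutive indices, one of these sequences vanishes twice, so it is bounded by $\delta^{3/2}$ on all three. By the lower bound on $|a_i|+|a_{i+1}|$, the same sequence is the small one for successive triples. It is therefore small along the whole edge. It vanishes at both ends, where $|a_i|>\delta^{3/2}$. This proves the claim.

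**Bad edges are rare.** We next show that any $\ell$ given edges are all bad with probability at most $(C\delta^c)^\ell$. At the cost of a factor $C^\ell$, it suffices to consider $\ell'\ge c\ell$ parallel edges that fail the same condition and are separated by a large constant.

- The sum of $E(t)$ over these edges has mean $O(\ell')$, and is an $O(\sqrt{\ell'})$-Lipschitz function of the underlying white noise. So the first condition fails on all of them with probability at most $\exp(-c\ell'\delta^{-1/4})$.
- The values $(f,f')$ at separated points have joint covariance at least $c\mathbf I$. Indeed, the spectral density dominates a smooth bump, whose rapidly decaying kernel makes the covariance block diagonally dominant. This handles the third condition.
- If the first condition holds and the second fails, then $|f|+|f'|\le C\delta^{1/4}$ at one of $O(\delta^{-3/8})$ fixed points of the edge. The covariance bound gives joint probability at most $(C\delta^{1/8})^{\ell'}$.

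**Synchronization.** Choose signs on $Q$ that violate as few records as possible. On a planar grid, this is a minimum-weight matching problem [22]. Let $\hat f(t)$ be $y(t)$ times the chosen sign.

Suppose that the relative sign of $0$ and $t$ is wrong. The boundary of the set of wrongly signed sites then contains a minimal cut separating $0$ from $t$. At least half of the edges of this cut are bad, since otherwise flipping one side would reduce the number of violations. There are at most $C\ell^23^\ell$ such cuts of size $\ell$. The probability of this event is thus at most
$$\sum_{\ell\ge1}C\ell^26^\ell(C\delta^c)^{\ell/2}\le C\delta^{c/2}.$$
The bounding event depends only on $f$, so it covers all admissible noise vectors at once. The Cauchy–Schwarz and Markov inequalities complete the proof. ∎

## D Proof of Theorem 2 (Complex Cases)

### D.1 Outline and Parameters

The phase increment of $f$ along an edge equals a sum over nearby complex zeros plus an explicit boundary term. At most sites, we identify these zeros from the data. At the remaining sites, we arrange that the errors in circulation come from a local integer correction, which is invisible modulo $2\pi$. The final phase error is then a sum of centered, weakly dependent terms, weighted by an electrical flow of energy $O(\Gamma)$.

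Condition on $\eta$. For the analysis, extend $y$ to all of $\Lambda$ by setting $\eta=0$ outside the window. We return to the finite window in Section D.7.

Let $R=\lceil(\Gamma/\varepsilon)^{C_1}\rceil$, $\rho=R/400$ and $D=R^6$. We use four small parameters,
$$R^{-1}\gg p\gg\kappa\gg\tau\gg\theta,$$
each of which is a sufficiently large absolute power of the preceding one. The constant $C_1\ge10$ is chosen last, so that $R$ is as large as needed. By the hypotheses, we may assume $\|\eta\|_\infty\le\theta^{20}$ and $N\ge\theta^{-1}$.

### D.2 Local Connectivity of the Zero Set

**Lemma 4.** *Fix $b>0$, and let $R$ be large in terms of $b$. Suppose that $g$ is holomorphic and satisfies*
$$R^{-b}\le(|g|+|\nabla g|)\,e^{-h}\le R^b\qquad\text{on }\mathbb D(2R).$$
*If $d\in\{2,3\}$, all zeros of $g$ in $\mathbb D(R/200)$ lie in one connected component of $\{g=0\}\cap\mathbb D(R)$. If $d=1$, then $g$ has a zero in $\mathbb D(R/1000)$.*

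*Proof.* Consider a sequence of counterexamples with $R\to\infty$, and rescale by $z=Rw$. We use standard facts about plurisubharmonic functions and currents [28].

We have $R^{-1}\log|g(Rw)|\le h(w)+o(1)$. By Cauchy's estimate, the unit polydisc about any $z\in\mathbb D(R)$ contains a point where $|g|\ge cR^{-b}e^{h(z)}$. Compactness and Hartogs' lemma therefore give
$$R^{-1}\log|g(Rw)|\to h(w)\quad\text{in }L^1_{\rm loc}(\mathbb D(1)).$$
Since $h$ is not harmonic near $0$, this proves the claim for $d=1$.

Now let $d\ge2$. The zero set is smooth, and by assumption it is a disjoint union of closed hypersurfaces $Z_1,Z_2$ that both meet $\mathbb D(1/200)$ in the variable $w$. Factor $g=g_1g_2$ accordingly, and put $\phi_i^R(w)=R^{-1}\log|g_i(Rw)|$.

The currents $dd^c\phi_i^R$ are positive and their sum converges, so they have locally bounded mass. On a polydisc, every closed real $(1,1)$-current of order zero has a locally integrable potential. By the open mapping theorem, the potentials can be chosen bounded in $L^1(\mathbb D(1/2))$.

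Hence, after moving a zero-free factor between $g_1$ and $g_2$ and passing to a subsequence, $\phi_i^R\to\phi_i$ in $L^1_{\rm loc}(\mathbb D(1/2))$. The limits are plurisubharmonic and sum to $h$. Both are upper semicontinuous and their sum is continuous, so both are continuous.

*The limits on the zero sets.* Hartogs' lemma gives $\phi_i^R\le\phi_i+o(1)$ locally uniformly. By Cauchy's estimate, $|\nabla g_1|\le e^{R(\phi_1+o(1))}$. On $Z_1$, we have $|g_2||\nabla g_1|=|\nabla g|\ge e^{R(h-o(1))}$. Therefore
$$\phi_2^R=\phi_2+o(1)\quad\text{locally uniformly on }Z_1,\tag{4}$$
and the same holds with the indices exchanged.

The function $\phi_2^R$ is pluriharmonic near $Z_1$. By the Poincaré–Lelong formula and Stokes' theorem, $\int\phi_2^R\,dd^c\phi_1^R\wedge dd^c\psi=0$ for every test form $\psi$. Using (4) and weak convergence, we obtain
$$dd^c\phi_1\wedge dd^c\phi_2=0.\tag{5}$$

*One limit is pluriharmonic.* The current $dd^ch$ is diagonal, and its $j$th entry is a multiple of Lebesgue measure on $\{\operatorname{Im}w_j=0\}$. These measures are mutually singular. Since $0\le dd^c\phi_i\le dd^ch$, the current $dd^c\phi_i$ is also diagonal. As it is closed, its $j$th entry is a measure $\mu_{ij}$ that depends on $w_j$ alone.

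Equation (5) now says that $\mu_{1j}\otimes\mu_{2l}=0$ for $j\ne l$. Also, $\mu_{1j}+\mu_{2j}\neq0$ for every $j$. Suppose that some $\mu_{1j}\ne0$. Then $\mu_{2l}=0$ for all $l\neq j$, so $\mu_{1l}\ne0$, and so $\mu_{2j}=0$ as well. Thus one of the two limits is pluriharmonic, and by symmetry we take it to be $\phi_1$.

*The contradiction.* The function
$$\phi_2^R+\phi_1+\operatorname{Re}\sum_jw_j^2$$
is pluriharmonic near $Z_1$. By (4), it equals $h+\operatorname{Re}\sum_jw_j^2+o(1)$ on $Z_1$. The function $h+\operatorname{Re}\sum_jw_j^2$ is at least $1/16$ on the sphere $\|w\|_2=1/4$, and is less than $1/20$ on $\mathbb D(1/200)$. This violates the minimum principle on $Z_1$. ∎

### D.3 Phase Increments

Almost surely, $f$ has no zero on any lattice edge. For the edge $e$ from $t$ to $t+\mathbf e_j$, let $V_e$ be the continuous increment of $\arg f$ along $e$. Differentiating the Poisson–Jensen formula on discs of radius $\rho$ gives $V_e=S_e+B_e$, where
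$$S_e=\int_0^1\sum_{\zeta:\,f(t+\zeta\mathbf e_j)=0}\operatorname{Im}\zeta\,\Big(\frac1{|\zeta-a|^2}-\frac1{\rho^2}\Big)_+da,\tag{6}$$
$$B_e=-\frac1{\pi\rho}\int_0^1\!\!\int_0^{2\pi}\log\big|f\big(t+(a+\rho e^{i\omega})\mathbf e_j\big)\big|\sin\omega\,d\omega\,da.\tag{7}$$

Let $\operatorname{curl}$ denote circulation around unit lattice squares. Then $\nu=\operatorname{curl}V/2\pi$ is integer valued.

All moments of $V_e$ are bounded by constants. Indeed, $|V_e|/\pi$ is at most one plus the number of zeros of $f+f^*$ on $e$, which is controlled by Jensen's formula. The same moment bounds hold for $\nu$. They also hold for $B_e$, by the centering in the next proof, and hence for $S_e$.

**Lemma 5.** *For deterministic, finitely supported edge weights $I$ with $\|I\|_\infty\le c$,*
$$\mathbb E\exp\langle I,B\rangle\le\exp(C\|I\|_2^2/R).$$
*Consequently, $\mathbb E\langle I,B\rangle^2\le C\|I\|_2^2/R$ for all finitely supported $I$.*

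*Proof.* The mean of $\log|f(t+\zeta\mathbf e_j)|$ depends only on $|\operatorname{Im}\zeta|$, so it cancels in (7). Let $X_t$ be the centered logarithm. Its law does not depend on $\zeta$, and $\mathbb Ee^{bX_t}\le e^{Cb^2}$ for $|b|\le1$.

The variable $\langle I,B\rangle$ is an average over $(j,a,\omega)$ of sums $\sum_tb_tX_t$ with $|b_t|\le C|I_{(t,t+\mathbf e_j)}|/R$. The normalized field $(f(t+\zeta\mathbf e_j))_{t\in\mathbb Z^d}$ has spectral density proportional to $e^{-2\xi_j\operatorname{Im}\zeta}$. Its correlation matrix is thus at most $CR\,\mathbf I$.

Lemma 2 with $q=CR$ gives $\mathbb E\exp\sum_tb_tX_t\le\exp(CR\sum_tb_t^2)$. Jensen's inequality completes the proof. ∎

### D.4 The Local Procedure

We describe the procedure at $t=0$; other sites are handled by translation. Write $[g]=|g|e^{-h}$ when $g$ is $f$, $f^*$ or one of their derivatives. Write $[g]=|g|e^{-2h}$ when $g$ is $F=ff^*$, its estimate, or one of their derivatives.

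A site $t$ is *quiet* if $y(u)\le R+|u-t|^2$ for all $u\in\Lambda$. Define
$$\hat F(z)=\sum_{u\in\Lambda,\ \|u\|_\infty\le R^2}y(u)^2K_2(z-u).$$
If $0$ is quiet, Lemma 1 and Cauchy's estimate give
$$[\partial^\alpha f]\le R^6,\qquad[\partial^\alpha F]\le R^{13},\qquad[\partial^\alpha(\hat F-F)]\le\theta^{10}\tag{8}$$
on $\mathbb D(3R)$, for $|\alpha|\le2$.

Form a graph on the mesh $\theta^{10}(\mathbb Z+i\mathbb Z)^d\cap\mathbb D(2R)$. Its vertices are the mesh points with $[\hat F]\le\theta^4$ and $[\nabla\hat F]\ge\theta$. Two vertices are adjacent if their distance is at most $10\theta^{10}$.

Let $\mathcal L_j=\{\zeta\mathbf e_j:|\zeta|\le2\rho\}$. On each $\mathcal L_j$, group together vertices that lie within $\theta^2$ of one another, and keep the groups that meet $\{|\zeta|\le\rho+2\}$. Since $\hat F^*=\hat F$, the groups occur in conjugate pairs.

We *accept* the site if it is quiet and passes three tests:

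1. At every mesh point of each $\mathcal L_j$, we have $[\hat F]+[\partial_j\hat F]\ge2\theta$.
2. Each $\mathcal L_j$ has a group within distance $\rho/2$ of the origin.
3. A single component of the graph meets a group from every conjugate pair, on all $d$ discs.

The site then outputs a list, containing one vertex of this component from each kept group that the component meets. The three tests are $\mathcal F(0,R^2)$-measurable and take $R^{O(1)}$ operations.

**Lemma 6 (Accepted sites are correct).** *At an accepted site, either the list or its conjugate matches the zeros of $f$ on all $d$ discs out to radius $\rho+1$, with error $C\theta^3$. Let $\hat S_e$ be obtained by using this version of the list in (6). Then every edge $e$ starting at the site satisfies*
$$|\hat S_e-S_e|\le\theta,\qquad|\hat S_e-V_e|\le\tfrac14 .$$

*Proof.* By test 1 and (8), $[F]+[\partial_jF]\ge\theta$ on $\mathcal L_j$. The zeros of $F$ there are therefore simple and $\theta^{3/2}$-separated. Real zeros of $F$ would be double, and the zeros are symmetric under conjugation. So each zero has $|\operatorname{Im}\zeta|\ge\theta^{3/2}/2$.

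Each zero has a vertex within $C\theta^{10}$. By Rouché's theorem, each vertex on the disc has a zero within $C\theta^3$. The groups thus correspond to the zeros.

At any vertex, (8) and $\nabla F=f\nabla f^*+f^*\nabla f$ show that one of $[f],[f^*]$ is at least $\theta^{3/2}$. The other is then at most $2\theta^{5/2}$. By (8), the identity of the small factor cannot change along a graph edge, or between a vertex and its nearby zero. Hence the component in test 3 selects zeros of only one factor. It selects all of them, because conjugation exchanges the two factors.

Jensen's formula bounds the number of these zeros by $CR$. Moving one zero by $C\theta^3$ changes (6) by at most $C\theta^3/|\operatorname{Im}\zeta|\le C\theta^{3/2}$. This gives $|\hat S_e-S_e|\le\theta$.

Rouché's theorem also gives $[F]\ge c\theta\min\{\theta^2,\operatorname{dist}(\zeta,\text{zeros})\}$ on the disc. Combining this with $[F]R^{-6}\le[f]\le R^6$, we see that $|\log[f]|$ has average $O(\log(1/\theta))$ on each circle in (7). The contribution of $h$ to (7) cancels. Therefore $|B_e|\le C\log(1/\theta)/R\le1/8$. ∎

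**Lemma 7 (Most sites are accepted).** *Each site is accepted with probability at least $1-p$.*

*Proof.* A *grid line* is a complex line parallel to an axis whose other coordinates lie in $\kappa^4(\mathbb Z+i(\mathbb Z+\frac12))$. We show that, with probability $1-p$, the site is quiet and the following hold in $\mathbb D(2R)$:

- (i) $[f]+[\nabla f]\ge\kappa$ everywhere.
- (ii) $[f]+[\partial_jf]\ge\kappa$ on the $j$th complex axis, and $|f|\ge\kappa$ on the real axes.
- (iii) $[f]+[f^*]\ge\tau$ on all complex axes and grid lines.

Quietness fails with probability at most $e^{-cR^2}$, so we may use (8) to pass to nets.

The covariance of $e^{-h}(f,\nabla f)$ is at least $R^{-C}\mathbf I$. To see this, restrict the spectral integral to a corner subcube of side $1/R$ on which $|e^{i\xi\cdot z}|\ge ce^{h(z)}$. A union bound over a $\kappa R^{-7}$-net now shows that (i) fails with probability at most $R^C\kappa^{-2d}\kappa^{2d+2}$. In the same way, (ii) fails with probability at most $R^C\kappa$.

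For (iii), the normalized covariance of $(f(z),f(\bar z))$ has off-diagonal entries $1$ and diagonal entries $\prod_j\sinh(2\pi\operatorname{Im}z_j)/(2\pi\operatorname{Im}z_j)$. Its least eigenvalue is at least $R^{-C}\kappa^8e^{2h(z)}$ when $|\operatorname{Im}z|\ge\kappa^4/2$. A $\tau R^{-7}$-net on each line bounds the total failure probability by $\kappa^{-C}\tau^2$. The remaining points lie near a real axis, where (ii) applies.

Assume (i)–(iii). If $[F]\le\tau^3$ at a point of $\mathcal L_j$, then one factor is at least $\tau/2$ and the other is at most $2\tau^2$. By (ii), $[\partial_jF]\ge\tau^2$ at that point. So test 1 holds. Test 2 follows from (ii) and Lemma 4 with $d=1$.

For test 3, let $Z=\{f=0\}$. By Lemma 4, any two relevant zeros are joined by a path in $Z\cap\mathbb D(R)$. We modify this path so that it stays away from the zeros of $f^*$.

By (i) and (8), near each of its points $Z$ is a $C$-Lipschitz holomorphic graph over a ball of radius $\kappa^3$ in a coordinate hyperplane. It therefore meets a grid line within distance $C\kappa^4$. By (iii), we can replace the path by a chain of points of $Z$, with steps at most $C\kappa^4$, at all of which $[f^*]\ge\tau$.

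Two consecutive points lie on a holomorphic disc in one of these graphs. Parametrize it by the unit disc, so that the points correspond to $0$ and to some $w_1=O(\kappa)$. Let $\psi$ be the restriction of $f^*$ to this disc, divided by the value of $e^h$ at its center. Then $|\psi|\le CR^6$ and $|\psi(0)|,|\psi(w_1)|\ge\tau/2$.

Cartan's minimum modulus theorem [29, Lecture 11] provides a circle about $0$, with radius in $[\frac1{20},\frac1{10}]$, on which $|\psi|\ge\tau^C$. By the maximum principle, the components of $\{|\psi|>\tau/4\}$ that contain $0$ and $w_1$ both meet this circle.

We thus obtain a path in $Z$ along which
$$[\nabla F]=[f^*][\nabla f]\ge c\kappa\tau^C\ge2\theta .$$
The mesh points nearest to this path are vertices and form a connected subgraph. So test 3 holds. ∎

### D.5 Repairing the Discarded Regions

Partition $\mathbb Z^d$ into cubic *cells* of side $D$. A cell is *bad* if it contains a site that is not accepted. A *cluster* is a connected component of bad cells, where cells are adjacent if they touch, even at a corner.

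**Lemma 8.** *A given cell is bad with probability at most $D^dp$. It belongs to a cluster of at least $\ell$ cells with probability at most $e^{-\ell}$.*

*Proof.* The first claim is a union bound. For the second, there are at most $C^\ell$ connected sets of $\ell$ cells containing a given cell. It therefore suffices to show, for each of the two causes of rejection, that it occurs in all of $\ell$ given cells with probability at most $\beta^\ell$, where $\beta\to0$ as $R\to\infty$.

For failure of tests 1–3, choose $c\ell$ nonadjacent cells and one site in each. Lemmas 3(a) and 7 give the bound $(D^dp^{1/q})^{c\ell}$.

For failure of quietness, let $\Sigma$ be the union of the cells, and put
$$X_u=|f(u)|^{3/2}\,\mathbf 1\{|f(u)|\ge R/2+\operatorname{dist}(u,\Sigma)^2\}.$$
The sample $u$ violates quietness for at most $CX_u$ sites of $\Sigma$, so the event implies $\sum_uX_u\ge c\ell$. The correlation matrix of the samples is at most $3^d\mathbf I$. For any fixed $b$ and large $R$, Lemma 2 gives
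$$\mathbb E e^{b\sum_uX_u}\le\exp\Big(\sum_ue^{-R-\operatorname{dist}(u,\Sigma)}\Big)\le e^\ell .$$
Markov's inequality completes the proof. ∎

Fill each cluster by adding the cells that it encloses, and call the maximal filled clusters *holes*. By Lemma 8, they are almost surely well defined and finite. Distinct holes do not touch, and the outer boundary of each hole is connected through faces [30]. The sites outside the holes are therefore accepted and connected.

Neighboring accepted sites share a complex line. By test 2, they can compare a common zero and decide whether their lists refer to the same factor. This aligns all lists outside the holes, up to one global conjugation. Conjugating all lists conjugates the final output, so we analyze the alignment that corresponds to $f$.

Set $\hat V_e=\hat S_e$ if $e$ starts outside the holes, and $\hat V_e=0$ otherwise. For a hole $H$, let $P_H$ be the set of unit squares with a corner in $H$. On all other squares, Lemma 6 shows that rounding $\operatorname{curl}\hat V/2\pi$ gives $\nu$ exactly, and we set $\hat\nu=\nu$. We define $\hat\nu$ on $P_H$ as follows.

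**Case C3.** View $\nu$ as a flow between adjacent unit cubes. It is divergence free, so the divergence of $\nu\mathbf 1_{P_H}$ is known from the squares outside $P_H$. Fix a spanning forest of the graph whose edges are $P_H$. Let $\hat\nu$ on $P_H$ be the unique flow on this forest with that divergence. It is integer valued.

**Case C2.** Place the total $\sum_{P_H}\nu$ on one fixed square of $P_H$, and put zero on the others. Section D.7 shows how to compute this total.

On $P_H$, the difference $\hat\nu-\nu$ is divergence free in case C3 and has sum zero in case C2. By the discrete Poincaré lemma, it equals $\operatorname{curl}U^H$ for an integer edge function $U^H$ supported within distance $2$ of the bounding box of $H$. We can choose $U^H$ to be a linear function of $\nu\mathbf 1_{P_H}$, with $\ell_1$ operator norm at most $(\operatorname{diam}H)^C$. With $U=\sum_HU^H$, we obtain
$$2\pi\hat\nu=\operatorname{curl}(V+2\pi U).\tag{9}$$

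### D.6 The Remaining Error

**Lemma 9.** *Let $Y=\hat V-S-2\pi U$. For deterministic, finitely supported $I$,*
$$\|\langle I,Y\rangle\|_{L^2}\le C\|I\|_2/R .$$

*Proof.* Fix an edge $e$ starting at $t$.

*Mean.* The map $f\mapsto f^*$ preserves the law of $f$, the data $y$, and the holes. It negates $S$, $\nu$, $U$ and the aligned $\hat V$. Hence $\mathbb EY_e=0$.

*Size.* By Lemma 8, the largest hole whose bounding box is within distance $2$ of $e$ has diameter above $\ell D$ with probability at most $Ce^{-c\ell}$. The moment bounds of Section D.3 then give $\|Y_e\|_{L^4}\le R^C$, where $C$ does not depend on the exponent defining $p$.

Such a hole exists with probability at most
$$\sum_\ell C\ell^d\min\{D^dp,e^{-\ell}\}\le C(D^dp)^{1/2}.$$
If there is none, then $|Y_e|\le\theta$. Therefore
$$\|Y_e\|_{L^2}\le R^Cp^{1/8}.\tag{10}$$

*Locality.* We claim that
$$\|Y_e-\mathbb E[Y_e\mid\mathcal F(t,r)]\|_{L^2}\le Cr^{-10}\qquad\text{for }r\ge D^2.\tag{11}$$
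Let $\tilde f$ be a conditionally independent copy of $f$ given $\mathcal F(t,r)$. It suffices to bound $\|Y_e-\tilde Y_e\|_{L^2}$. Fix a large constant $J$. Outside an event of probability $O(r^{C-J/2})$, the following four statements hold.

1. Both fields are at most $|u-t|$ in magnitude at every sample $u$ with $\|u-t\|_\infty>r$. The two copies then accept the same sites within distance $r/2$ of $t$.

2. For $\|\operatorname{Re}z-t\|_\infty\le r/2$ and $\|\operatorname{Im}z\|_\infty\le3R$, we have $[f-\tilde f]\le C_Jr^{-2J}$. This follows from statement 1 and Lemma 1, since the fields agree on the inner samples and $r\ge R^{12}$. For large $J$ this bound is far below $\theta^3$. So if $t$ is accepted, its list is aligned in the same way in both copies.

3. Neither copy has a cluster of $\ell\ge r/(100D)$ cells within distance $100\ell D$ of $t$, by Lemma 8. The holes that affect $e$ are then the same in both copies and lie within $r/4$ of $t$.

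4. On all lattice edges within $r/2$ of $t$, we have $|f|\ge r^{-J}$. This follows from the net bound $\mathbb P(\min_e|f|\le\delta)\le C\delta^{1/2}$. On these edges, $|V-\tilde V|\le C_Jr^{-J}$, so $\nu=\tilde\nu$ on the squares that they bound.

On this event, $\hat V_e$ and $U_e$ agree in the two copies, and the two values of $V_e$ differ by $O(r^{-J})$.

At each point $z$ appearing in (7), we have $[f](z)\ge r^{-J}$ outside probability $R^Cr^{-2J}$. Together with statement 2 and the moment bounds for the centered logarithm, this gives $\|B_e-\tilde B_e\|_{L^2}=O(r^{C-J/8})$. Using $\|Y_e\|_{L^4}\le r^C$ on the exceptional event and taking $J$ large proves (11).

*Summation.* Expand $Y_e$ into martingale differences along the radii $r=D^2,2D^2,4D^2,\dots$. Apply Lemma 3(b) to each radius and each edge direction. By (10) and (11),
$$\|\langle I,Y\rangle\|_{L^2}\le C\|I\|_2\Big(D^9R^Cp^{1/8}+\sum_rr^{9/2-10}\Big)\le C\|I\|_2/R .\qquad∎$$

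### D.7 Completing the Proof

**Restricting to the window.** Run the local procedure at the sites of $[-3N,3N]^d$, checking quietness against the observed samples only. With probability $1-O(1/N)$, the unobserved samples do not affect quietness at these sites. By Lemma 8, with the same probability, every cluster whose bounding box meets this cube has at most $\log^2N$ cells.

On these events, all holes near $Q$ and their surroundings are observed. The alignment can be carried around them inside the window. The algorithm thus reproduces the preceding construction on $Q$, once it has the totals required in case C2.

**The totals in case C2.** For a hole $H$, define a function on unit squares by
$$\alpha(P)=\big(1-4\operatorname{dist}(P,P_H)/D\big)_+,$$
and let $I=\operatorname{curl}^*\alpha$. The edges in the support of $I$ have no endpoint in any hole. Moreover,
$$\|I\|_\infty\le C/D,\qquad\|I\|_2^2\le C\log^4N,\qquad\|I\|_1\le CD\log^4N .$$
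By Lemma 6,
$$2\pi\langle\alpha,\nu\rangle=\langle I,V\rangle=\langle I,\hat V\rangle+\langle I,B\rangle+O(\theta\|I\|_1).$$

For each fixed $H$, Lemma 5 gives $\mathbb P(|\langle I,B\rangle|>1)\le2\exp(-cR/\log^4N)$. There are at most $N^2C^{\log^2N}$ possible holes, and $R\ge\log^{10}N$. So, with probability $1-O(1/N)$, the observable quantity $\langle I,\hat V\rangle$ determines $2\pi\langle\alpha,\nu\rangle$ to within $2$ for every hole. Subtracting the known terms outside $P_H$ and rounding gives $\sum_{P_H}\nu$.

**Integration.** Among the edge functions on $Q$ with curl $2\pi\hat\nu$, let $W$ be the closest to $\hat V$ in $\ell_2$. This is a Poisson problem on a box, which the fast cosine transform solves in $O(m\log m)$ operations. Let $\hat\varphi(t)$ be the sum of $W$ along a path from $0$ to $t$, and output
$$\hat f(t)=y(t)e^{i\hat\varphi(t)}.$$

Let $\Pi$ be the orthogonal projection onto gradients, which are exactly the curl-free edge functions on $Q$. By (9),
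$$W=V+2\pi U+\Pi(Y-B).$$
Applying $\Pi$ to a path from $0$ to $t$ gives the unit electrical flow $I_t$ between these points. Since $U$ is integer valued,
$$\hat\varphi(t)\equiv\arg f(t)-\arg f(0)+\langle I_t,Y-B\rangle\pmod{2\pi}.$$

The energy $\|I_t\|_2^2$ is the effective resistance between $0$ and $t$. It is $O(1)$ in a three-dimensional box and $O(\log N)$ in a planar box. Lemmas 5 and 9 therefore give
$$\mathbb E\langle I_t,Y-B\rangle^2\le C\Gamma/R .$$

Let $\gamma=e^{-i\arg f(0)}$, and let $\mathcal E$ be the intersection of the events above, so that $\mathbb P(\mathcal E)=1-O(1/N)$. The inequality $|e^{ia}-1|^2\le2|a|$ and Cauchy–Schwarz give
$$\mathbb E\big[\mathbf 1_{\mathcal E}\,|\hat f(t)-\gamma f(t)|^2\big]\le2\|\eta\|_\infty^2+C\sqrt{\Gamma/R}\le\varepsilon^3/2 .$$
Averaging over $t\in Q$ and applying Markov's inequality proves Theorem 2. ∎
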